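# The Price of Alternating Projections in Forecast Reconciliation

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-negative forecast reconciliation is a least-squares projection onto the intersection of a subspace and an orthant. At very large scale it has been approximated by alternating projections, which return a feasible point but not necessarily the nearest one. A classical argument bounds the resulting loss by four times the optimum. We show that on strict tree-based hierarchies the exact worst-case factor is $e=2.718\ldots$. The upper bound holds for every size, depth and diagonal weighting, and three-level hierarchies come arbitrarily close to it. If a total may be broken down in two ways, or if two groupings overlap, the exact factor is 4. We also show that on strict trees, clipping only the bottom level makes the algorithm exact.

## 1 Introduction

Demand forecasts produced by different teams have to add up, and none of them should be negative. Given initial forecasts $\hat{\mathbf y}\ge\mathbf 0$, an aggregation matrix $\mathbf A$ and weights $w_n>0$, the reconciled forecast $\mathbf y^*$ solves

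$$
\min_{\mathbf y}\ f(\mathbf y):=\sum_{n=1}^N w_n(y_n-\hat y_n)^2
\qquad\text{s.t.}\qquad \mathbf A\mathbf y=\mathbf 0,\quad \mathbf y\ge\mathbf 0. \tag{1}
$$

Wang, Johnson, Klee and Malloy [10] treat this problem with more than four billion variables. At that size, their fastest method that enforces non-negativity is alternating projections: set the negative entries to zero, restore coherence by least squares, and repeat. It matches the reported figures of Dykstra's exact algorithm, although they point out that it need not converge to $\mathbf y^*$.

We ask *how much loss alternating projections can add, and how this depends on the hierarchy*. The only earlier bound we know of is a factor of 4, which holds for any two intersecting convex sets and uses nothing about aggregation [1, 7].

Our contributions are as follows.

1. We prove that on strict tree-based hierarchies the loss is at most $e$ times the optimum, and that $e$ cannot be lowered even for three levels (Theorem 3.1). This is the main result.
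2. We show that the factor rises to 4 if either strictness or the tree structure is dropped (Theorem 3.2).
3. We give a modification that is exact on strict trees, and an optimality test for arbitrary $\mathbf A$ that costs one inner product (Section 4).

Section 2 fixes notation and Section 3 states the worst-case results. Section 4 discusses remedies and Section 5 covers related work. The proofs are in the appendices.

## 2 Formulation and Algorithm

Inner products and norms are weighted, so $\langle\mathbf u,\mathbf v\rangle=\sum_n w_nu_nv_n$. Let $\mathcal V=\ker\mathbf A$ be the space of *coherent* vectors, $\mathbf P$ the orthogonal projection onto it, and $\mathcal F=\{\mathbf y\in\mathcal V:\mathbf y\ge\mathbf 0\}$. We write $\mathbf u=\mathbf u_+-\mathbf u_-$ for the decomposition into positive and negative parts.

### 2.1 Alternating Projections

The algorithm is

$$
\mathbf y^{(0)}=\hat{\mathbf y},\qquad \mathbf y^{(t+1)}=T\mathbf y^{(t)},\qquad T\mathbf y:=\mathbf P(\mathbf y_+).
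$$

Its first iterate $\mathbf a:=\mathbf P\hat{\mathbf y}$ is the least-squares solution without the sign constraint. By orthogonality,

$$
f(\mathbf y)=f(\mathbf a)+\|\mathbf y-\mathbf a\|^2\qquad(\mathbf y\in\mathcal V). \tag{2}
$$

We use one published theorem: in finite dimensions, alternating projections between two intersecting closed convex sets converge to a point of the intersection [4]. Call the limit $\mathbf y_{\rm AP}$. The map $T$ is nonexpansive and fixes every point of $\mathcal F$, so

$$
\|\mathbf y_{\rm AP}-\mathbf z\|\le\|\mathbf y^{(t)}-\mathbf z\|\qquad(\mathbf z\in\mathcal F,\ t\ge0). \tag{3}
$$

Taking $\mathbf z=\mathbf y^*$ and $t=1$ gives $\|\mathbf y_{\rm AP}-\mathbf a\|\le2\|\mathbf y^*-\mathbf a\|$. With Eq. (2), this yields the classical bound $f(\mathbf y_{\rm AP})\le4f(\mathbf y^*)$.

### 2.2 Hierarchies

We use the terminology of [10]. Each constraint equates a parent item with the sum of a set of children. A hierarchy is *tree-based* if no item has two parents. It is *strict* if, in addition, each parent $p$ has only one set of children $C_p$. Items with no parent are *top-level*, and items with no children are *bottom-level*.

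A product catalog is a typical strict hierarchy. A total that is split once by region and separately by product is tree-based but not strict.

## 3 Worst-Case Loss

### 3.1 Strict Tree-Based Hierarchies

**Theorem 3.1.**

1. *On a strict tree-based hierarchy, for all positive weights, all $\hat{\mathbf y}\ge\mathbf 0$ and all $t\ge1$,*
$$
f(\mathbf y^{(t)})-f(\mathbf a)\le e\,\big(f(\mathbf y^*)-f(\mathbf a)\big).
$$
*In particular, $f(\mathbf y_{\rm AP})\le e\,f(\mathbf y^*)$.*
2. *For every $\rho<e$ there are a strict tree-based hierarchy with three levels, positive weights and $\hat{\mathbf y}>\mathbf 0$ such that $f(\mathbf y_{\rm AP})>\rho f(\mathbf y^*)$.*

Part 1 is proved in Appendix A and part 2 in Appendix B.2. Note that the factor multiplies only the part of the loss caused by the sign constraint.

The upper bound rests on the fact that, on a strict tree, the Lagrange multipliers accumulated after the first step can only grow. Keeping just a final portion of each multiplier's growth gives an inequality for the current iterate. We average a one-parameter family of these inequalities and combine the result with weak duality. The constant enters through $\max_x x\ln(1/x)=1/e$.

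A small instance shows where the excess loss comes from.

**Example.** Let $r=b_1+v$ and $v=b_2+s$. Give $(r,b_1,b_2)$ the forecasts $(2,3,1)$ and the weights $(2,2,1)$. Give $(v,s)$ any fixed positive forecasts and the weights $(\varepsilon,\varepsilon^2)$. As $\varepsilon\to0$, Lemma B.1 shows that the algorithm first raises $v$ from $-1$ to $0$, reaching $(r,b_1,b_2)=(2.5,2.5,1)$. It then raises $s$ to $0$ and ends at $(2.75,2.25,0.5)$, with loss $5/2$. The second stage makes $v$ positive, but the first correction is never withdrawn. The feasible point $(2.5,2.5,0)$ has loss only $2$.

### 3.2 Non-Strict and Overlapping Hierarchies

Both structural assumptions in Theorem 3.1 are needed.

**Theorem 3.2.** *For every $\rho<4$, each of the following classes contains an instance with $\hat{\mathbf y}>\mathbf 0$ and $f(\mathbf y_{\rm AP})>\rho f(\mathbf y^*)$:*

1. *tree-based hierarchies in which each parent has two sets of children;*
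2. *a sequence of days with two families of totals, each family consisting of disjoint blocks of at most two consecutive days. Here the weights may be taken as $w_n=c_n/\hat y_n^2$, with one value of $c_n$ for the days and one for the blocks.*

The proof is in Appendix B.3. The second class is a simplified form of the overlap between weeks and months, with the percentage-error weighting used in the experiments of [10].

All of our lower bounds use widely spread weights. They limit what can be guaranteed, and they do not suggest that the solutions reported in [10] are poor.

## 4 Discussion and Extensions

### 4.1 Can the excess loss be avoided?

On a strict tree, a coherent vector is non-negative as soon as its bottom level is. The sign constraints on parents are therefore redundant. Enforcing them turns out to be the only cause of the excess loss.

**Theorem 4.1.** *On a strict tree-based hierarchy, modify the algorithm so that it sets only the negative bottom-level entries to zero. Then the iterates converge to $\mathbf y^*$. On a strict hierarchy with two levels, the unmodified algorithm also converges to $\mathbf y^*$.*

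Thus three levels is the minimum possible in Theorem 3.1(2).

### 4.2 Was a particular run optimal?

**Proposition 4.2.** *For arbitrary $\mathbf A$, let $\Gamma=\langle\mathbf y_{\rm AP}-\hat{\mathbf y},\mathbf y_{\rm AP}\rangle$. Then $f(\mathbf y_{\rm AP})-f(\mathbf y^*)\le2\Gamma$, and $\mathbf y_{\rm AP}=\mathbf y^*$ if and only if $\Gamma=0$.*

This elementary duality bound also covers overlapping hierarchies, and it needs no stored dual variables. Both statements of this section are proved in Appendix C.

## 5 Related Work

Wickramasuriya, Turlach and Hyndman [11] give exact quadratic programming methods for non-negative reconciliation. Di Fonzo and Girolimetto [6] study the cheaper heuristic of zeroing negative bottom-level values and summing upward. The algorithm and the classes of hierarchies considered here come from Wang et al. [10].

Dykstra's algorithm finds the nearest point of an intersection by carrying correction vectors [3]. Without them, the factor 2 in distance, and hence 4 in loss, is a standard consequence of Fejér monotonicity [1]. Evron et al. [7] state it as an optimality guarantee for successive projections. Bauschke, Burachik, Herman and Kaya [2] give cases in which alternating projections find the nearest point, and ask for more. Theorem 4.1 supplies a family in every dimension. We know of no earlier bound below 4 for the unmodified algorithm on general strict trees.

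Several of our tools are classical. Lemma A.1 is a discrete maximum principle, related to the sign pattern of inverse ultrametric matrices [9]. Its use in Theorem 4.1 parallels the monotonicity behind Chandrasekaran's complementarity method [5]. The interpolation in Lemma A.2 is a Skorokhod reflection. The sequence used in Appendix B.3 is the usual near-extremizer of Hardy's inequality [8].

# Appendix

## A The upper bound on strict trees

### A.1 Notation and definitions

In this appendix the hierarchy is strict and tree-based. Let $\pi(n)$ be the parent of item $n$. If $n$ is top-level, every quantity with subscript $\pi(n)$ is taken to be $0$. For any vectors $\mathbf u$ and $\boldsymbol\lambda$ indexed by items, collecting terms gives

$$
\sum_n u_n(\lambda_n-\lambda_{\pi(n)})=\sum_{n\text{ bottom-level}}\lambda_nu_n+\sum_{p\text{ parent}}\lambda_p\Big(u_p-\sum_{c\in C_p}u_c\Big). \tag{4}
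$$

Call $\mathbf u$ *subcoherent* if $u_p\le\sum_{c\in C_p}u_c$ for every parent $p$. Positive parts and convex combinations of subcoherent vectors are subcoherent.

**Lemma A.1.** *If $\mathbf u$ is subcoherent, there is a vector $\boldsymbol\lambda\ge\mathbf 0$, zero on the bottom level, such that*

$$
w_n\big((\mathbf P\mathbf u)_n-u_n\big)=\lambda_n-\lambda_{\pi(n)}\quad\text{for all }n.
$$

*Proof.* The displayed equation is the Lagrange condition for the projection, with one multiplier for each parent and $\lambda_n=0$ on the bottom level. Suppose $\min_n\lambda_n<0$, and let $p$ be a deepest item attaining the minimum. Then $p$ is a parent, $\lambda_p\le\lambda_{\pi(p)}$, and $\lambda_c>\lambda_p$ for all $c\in C_p$. Hence

$$
(\mathbf P\mathbf u)_p\le u_p\le\sum_{c\in C_p}u_c<\sum_{c\in C_p}(\mathbf P\mathbf u)_c,
$$

which contradicts the coherence of $\mathbf P\mathbf u$. ∎

### A.2 Inequalities along the trajectory

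Fix an integer $\tau\ge1$, and for the rest of this appendix put $\mathbf y=(\mathbf y^{(\tau)})_+$. All functions of time below are continuous and piecewise linear. Statements about derivatives exclude their finitely many breakpoints and the integer times.

**Lemma A.2.** *There are functions $J_n,\chi_n,\eta_n$ on $[1,\tau]$ with the following properties.*

1. *$\mathbf J(t)$ is non-negative and subcoherent, and $\mathbf J(\tau)=\mathbf y$.*
2. *$\chi_n(1)=\eta_n(1)=0$ and $w_n\big(J_n-(a_n)_+\big)=\chi_n-\eta_n$.*
3. *$\chi_n'\ge0$, and $\chi_n\equiv0$ on the bottom level.*
4. *$0\le\eta_n'\le\chi_{\pi(n)}'$, and $\eta_n'=\chi_{\pi(n)}'$ wherever $J_n>0$.*

*Proof.* For an integer $1\le t<\tau$, the vector $\mathbf u=(\mathbf y^{(t)})_+$ is subcoherent and $\mathbf P\mathbf u=\mathbf y^{(t+1)}$. Take $\boldsymbol\lambda$ from Lemma A.1. Starting from $\mathbf J(1)=\mathbf a_+$ and $\boldsymbol\chi(1)=\mathbf 0$, define for $0\le\sigma\le1$

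$$
\mathbf J(t+\sigma)=\big((1-\sigma)\mathbf u+\sigma\mathbf P\mathbf u\big)_+,\qquad
\boldsymbol\chi(t+\sigma)=\boldsymbol\chi(t)+\sigma\boldsymbol\lambda.
$$

Define $\eta_n$ by the identity in property 2. Properties 1–3 follow directly.

For property 4, note that $w_nJ_n(t+\sigma)=\big(w_nu_n+\sigma(\lambda_n-\lambda_{\pi(n)})\big)_+$. Where $J_n>0$, this gives $\eta_n'=\lambda_{\pi(n)}$. Where $J_n=0$, it gives $\eta_n'=\lambda_n\ge0$, and there $\lambda_n\le\lambda_{\pi(n)}$ because $u_n\ge0$. ∎

Write $X_n=\chi_n(\tau)$ and $E_n=\eta_n(\tau)$. Then

$$
0\le E_n\le X_{\pi(n)},\qquad X_n-E_n=w_n\big(y_n-(a_n)_+\big). \tag{5}
$$

Also define $g_n(\delta)=2y_n\delta-\delta^2/w_n$. This function is concave and has its maximum at $\delta=w_ny_n$.

**Lemma A.3.** *Let $0\le R_n\le X_n$ for every item, and put $\delta_n=R_n-\min(E_n,R_{\pi(n)})$. Then $\sum_ng_n(\delta_n)\le0$.*

*Proof.* Define

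$$
\alpha_n(t)=\min\big(X_n-\chi_n(t),\,R_n\big),\qquad
\beta_n(t)=\min\big(E_n-\eta_n(t),\,R_{\pi(n)}\big).
$$

Both functions are nonincreasing and vanish at $\tau$, and $\alpha_n\equiv0$ on the bottom level. Applying Eq. (4) to $\mathbf J$ and $-\boldsymbol\alpha'$ gives

$$
\sum_nJ_n\big(\alpha_{\pi(n)}'-\alpha_n'\big)\le0.
$$

We claim that $J_n\beta_n'\le J_n\alpha_{\pi(n)}'$. This is clear unless $J_n>0$ and $\alpha_{\pi(n)}'<0$. In that case $X_{\pi(n)}-\chi_{\pi(n)}<R_{\pi(n)}$. Integrating property 4 from $t$ to $\tau$ gives $E_n-\eta_n\le X_{\pi(n)}-\chi_{\pi(n)}$, so neither $\beta_n$ nor $\alpha_{\pi(n)}$ is at its cap. Therefore $\beta_n'=-\eta_n'=-\chi_{\pi(n)}'=\alpha_{\pi(n)}'$, which proves the claim. It follows that

$$
\sum_nJ_n(\beta_n'-\alpha_n')\le0. \tag{6}
$$

Let $\gamma_n=\alpha_n-\beta_n$, so that $\gamma_n(1)=\delta_n$ and $\gamma_n(\tau)=0$. By property 2,

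$$
w_nJ_n=w_ny_n-(X_n-\chi_n)+(E_n-\eta_n).
$$

Where $\alpha_n'<0$ we have $X_n-\chi_n=\alpha_n$ and $E_n-\eta_n\ge\beta_n$, so $w_nJ_n\ge w_ny_n-\gamma_n$. Where $\beta_n'<0$ we have $E_n-\eta_n=\beta_n$ and $X_n-\chi_n\ge\alpha_n$, so $w_nJ_n\le w_ny_n-\gamma_n$. Together these give

$$
\int_1^\tau J_n(\beta_n'-\alpha_n')\,dt\ \ge\ -\int_1^\tau\Big(y_n-\frac{\gamma_n}{w_n}\Big)\gamma_n'\,dt\ =\ \frac12\,g_n(\delta_n).
$$

Summing over $n$ and using Eq. (6) finishes the proof. ∎

### A.3 Proof of Theorem 3.1(1)

We show that

$$
\|\mathbf y-\mathbf a\|^2\le e\,\|\mathbf z-\mathbf a\|^2\qquad\text{for all }\mathbf z\in\mathcal F. \tag{7}
$$

Since $\mathbf y^{(\tau+1)}-\mathbf a=\mathbf P(\mathbf y-\mathbf a)$, the theorem then follows from Eq. (2) with $\mathbf z=\mathbf y^*$.

Put $\Delta_n=w_n(y_n-a_n)$. By Eq. (5), $\Delta_n\ge X_n-E_n$, with equality when $a_n\ge0$.

**Step 1: dual variables.** Working from the top down, we define numbers $\mu_n\ge X_n/e$. Let $m_n=\min(E_n,\mu_{\pi(n)})$. Eq. (5) and the bound $\mu_{\pi(n)}\ge X_{\pi(n)}/e$ give $E_n/e\le m_n\le E_n$.

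- *Case 1: $\Delta_n\ge0$.* Set $x_n=1/e$ and $\mu_n=m_n+\Delta_n/e$. Then $\mu_n\ge(E_n+\Delta_n)/e\ge X_n/e$.
- *Case 2: $\Delta_n<0$.* Here $a_n>y_n\ge0$, so $\Delta_n=X_n-E_n$ and $E_n>0$. Set $x_n=m_n/E_n\in[1/e,1]$ and $\mu_n=x_nX_n\ge X_n/e$.

In both cases $\mu_n-m_n=x_n\Delta_n$. Since $\boldsymbol\mu\ge\mathbf 0$, $\mathbf z\in\mathcal F$ and $m_n\le\mu_{\pi(n)}$, Eq. (4) gives

$$
\sum_nz_nx_n\Delta_n\ge\sum_nz_n(\mu_n-\mu_{\pi(n)})\ge0.
$$

Completing the square in each $z_n$, we obtain

$$
\|\mathbf z-\mathbf a\|^2\ \ge\ \sum_n\Big[w_n(z_n-a_n)^2-2z_nx_n\Delta_n\Big]\ \ge\ \sum_n\Big[-2a_nx_n\Delta_n-\frac{x_n^2\Delta_n^2}{w_n}\Big]. \tag{8}
$$

**Step 2: a family of cutoffs.** For $\theta\in[1/e,1]$, apply Lemma A.3 with $R_n=\min(X_n,\mu_n/\theta)$. Because $E_n\le X_{\pi(n)}$ and $\theta\le1$,

$$
\delta_n=\min(X_n,\mu_n/\theta)-\min(E_n,m_n/\theta).
$$

We claim that

$$
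g_n(\delta_n)\ge g_n\big(\Delta_n\min(1,x_n/\theta)\big). \tag{9}
$$

In Case 2 the two arguments are equal, since $\mu_n=x_nX_n$ and $m_n=x_nE_n$.

In Case 1 the argument on the right is $\Delta_n/(e\theta)$. A difference of two minima lies between the differences of their corresponding arguments, so $\delta_n$ lies between $\Delta_n/(e\theta)$ and $X_n-E_n$. If $a_n<0$, then $X_n-E_n=w_ny_n$. If $a_n\ge0$, then $\Delta_n/(e\theta)\le\Delta_n=X_n-E_n\le w_ny_n$. In either situation $\delta_n$ lies between $\Delta_n/(e\theta)$ and the maximizer of $g_n$. Concavity gives Eq. (9).

**Step 3: averaging.** For $x\in[1/e,1]$,

$$
\int_{1/e}^1\min\Big(1,\frac x\theta\Big)d\theta=x+x\ln\frac1x-\frac1e,\qquad
\int_{1/e}^1\min\Big(1,\frac x\theta\Big)^2d\theta=2x-x^2-\frac1e.
$$

Sum Eq. (9) over $n$, apply Lemma A.3, and integrate over $\theta$. The result is

$$
0\ge\sum_n\Big[2y_n\Delta_n\Big(x_n+x_n\ln\frac1{x_n}-\frac1e\Big)-\frac{\Delta_n^2}{w_n}\Big(2x_n-x_n^2-\frac1e\Big)\Big].
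$$

Adding this to Eq. (8) and using $y_n-a_n=\Delta_n/w_n$ gives

$$
\|\mathbf z-\mathbf a\|^2\ \ge\ \frac1e\sum_n\frac{\Delta_n^2}{w_n}+2\sum_ny_n\Delta_n\Big(x_n\ln\frac1{x_n}-\frac1e\Big).
$$

The first sum equals $\|\mathbf y-\mathbf a\|^2$. In the second sum, the Case 1 terms vanish. The Case 2 terms are non-negative, because $y_n\ge0$, $\Delta_n<0$ and $x\ln(1/x)\le1/e$. This proves Eq. (7). ∎

## B Lower bounds

### B.1 Weights on separated scales

An item with a small weight is corrected slowly. We use this to prescribe the sequence in which negative items are repaired.

Assign each item an *order* in $\{0,\dots,K+1\}$. Items of order $0$ have fixed weights, and items of order $k\ge1$ have weight $\varepsilon^k$. For each $1\le k\le K$ there is exactly one item $i_k$ of order $k$. Let $\langle\cdot,\cdot\rangle_0$ be the part of the inner product that comes from order $0$, and assume it is positive definite on $\mathcal V$.

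**Lemma B.1.** *Let $\mathbf x^0,\dots,\mathbf x^K\in\mathcal V$ with $\mathbf x^K\ge\mathbf 0$. Suppose that for each $1\le k\le K$, the segment $I$ from $\mathbf x^{k-1}$ to $\mathbf x^k$ and the vector $\mathbf d=\mathbf x^k-\mathbf x^{k-1}$ satisfy the following.*

1. *Item $i_k$ is negative at $\mathbf x^{k-1}$ and zero at $\mathbf x^k$. Items of order less than $k$ are non-negative on $I$.*
2. *There is $\boldsymbol\nu\ge\mathbf 0$ with $\nu_{i_k}>0$ and $\langle\mathbf d,\mathbf z\rangle_0=\sum_n\nu_nz_n$ for all $\mathbf z\in\mathcal V$. Every other item with $\nu_n>0$ has order less than $k$ and vanishes on all of $I$.*
3. *The coordinates of order at most $k$ that vanish somewhere on $I$ are linearly independent on $\mathcal V$.*

*If $\hat{\mathbf y}=\hat{\mathbf y}(\varepsilon)\ge\mathbf 0$ and $\|\hat{\mathbf y}-\mathbf x^0\|\to0$ as $\varepsilon\to0$, then $\mathbf y_{\rm AP}\to\mathbf x^K$. Consequently $f(\mathbf y_{\rm AP})\to\|\mathbf x^K-\mathbf x^0\|_0^2$, while $f(\mathbf z)\to\|\mathbf z-\mathbf x^0\|_0^2$ for every fixed $\mathbf z\in\mathcal F$.*

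*Proof.* On $\mathcal V$, the norms for $0<\varepsilon\le1$ are uniformly equivalent to $\|\cdot\|_0$. Fix $k$ and let $h=d_{i_k}/\nu_{i_k}>0$.

By condition 3 there is $\boldsymbol\xi\in\mathcal V$ with $\xi_{i_k}=0$ and $\xi_n=h\varepsilon^k\nu_n/w_n$ for the other coordinates named in that condition. Those coordinates have order less than $k$, so we may take $\boldsymbol\xi=O(\varepsilon)$. Put

$$
\mathbf x(\sigma)=\mathbf x^k-\sigma(\mathbf d+\boldsymbol\xi),\qquad0\le\sigma\le1.
$$

For small $\varepsilon$, every item of order at most $k$ satisfies $w_n(x_n(\sigma))_-=\sigma h\varepsilon^k\nu_n$. For the coordinates in condition 3 this follows from the choice of $h$ and $\boldsymbol\xi$. The other coordinates have a positive minimum on $I$, so both sides are zero. For items of higher order, $w_n(x_n(\sigma))_-=O(\varepsilon^{k+1})$.

On $\mathcal V$ we have $T\mathbf x-\mathbf x=\mathbf P(\mathbf x_-)$. Hence, for $\mathbf z\in\mathcal V$,

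$$
\begin{aligned}
\langle T\mathbf x(\sigma)-\mathbf x(\sigma),\mathbf z\rangle
&=\sigma h\varepsilon^k\langle\mathbf d,\mathbf z\rangle_0+O(\varepsilon^{k+1})\|\mathbf z\|\\
&=\sigma h\varepsilon^k\langle\mathbf d+\boldsymbol\xi,\mathbf z\rangle+O(\varepsilon^{k+1})\|\mathbf z\|.
\end{aligned}
$$

In other words, $T\mathbf x(\sigma)=\mathbf x\big((1-h\varepsilon^k)\sigma\big)+O(\varepsilon^{k+1})$, uniformly in $\sigma$. Because $T$ is nonexpansive, these errors at most add. Since $\mathbf x(1)=\mathbf x^{k-1}+O(\varepsilon)$, taking $S=\lceil\varepsilon^{-k-1/2}\rceil$ steps gives

$$
T^S\mathbf x^{k-1}=\mathbf x\big((1-h\varepsilon^k)^S\big)+O(\varepsilon^{1/2})\longrightarrow\mathbf x^k.
$$

We also have $\|\mathbf y^{(1)}-\mathbf x^0\|\le\|\hat{\mathbf y}-\mathbf x^0\|\to0$. Chaining the $K$ stages by nonexpansiveness produces an iterate within $o(1)$ of $\mathbf x^K\in\mathcal F$. By Eq. (3), $\mathbf y_{\rm AP}$ is also within $o(1)$ of $\mathbf x^K$. ∎

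If $\mathbf x^0$ is non-negative on the items of order $0$, the positive forecast $\hat{\mathbf y}=(\mathbf x^0)_++\varepsilon\mathbf 1$ satisfies the hypothesis. We use this forecast unless another is specified.

### B.2 Proof of Theorem 3.1(2)

Let the top-level item $r$ have children $b_0,u_1,\dots,u_K$, and let each $u_j$ have children $b_j$ and $s_j$. Give $s_j$ order $K+1-j$. All other items have order $0$ and, for a fixed $0<\kappa<1$, the weights

$$
w_r=w_{b_0}=2(K+1),\qquad w_{u_j}=\kappa j(j+1),\qquad w_{b_j}=(1-\kappa)j(j+1).
$$

For $q=K,K-1,\dots,0$, define $\mathbf x^{K-q}$ by

$$
r-1=1-b_0=\frac{K-q}{2(K+1)},\qquad
(u_j,b_j)=\begin{cases}\Big(0,\ \dfrac1{(1-\kappa)j}\Big),&j\le q,\\[3mm]
\Big(\dfrac{q+1}{j(j+1)},\ \dfrac{q+1}{j(j+1)}\Big),&j>q,\end{cases}
$$

and $s_j=u_j-b_j$. These vectors are coherent, because $\sum_ju_j=(K-q)/(K+1)=r-b_0$. The last one is non-negative.

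Consider the step from $q$ to $q-1$. It raises $s_q$ from a negative value to zero, and condition 1 of Lemma B.1 holds by inspection. The nonzero products $w_nd_n$ are:

| Item | $r$ | $b_0$ | $u_q$ | $b_q$ | $u_j\ (j>q)$ | $b_j\ (j>q)$ |
|---|---|---|---|---|---|---|
| $w_nd_n$ | $1$ | $-1$ | $\kappa q$ | $-(1+\kappa q)$ | $-\kappa$ | $-(1-\kappa)$ |

A coherent $\mathbf z$ satisfies $z_r-z_{b_0}=\sum_jz_{u_j}$, so

$$
\langle\mathbf d,\mathbf z\rangle_0=\sum_{j<q}z_{u_j}+(1+\kappa q)z_{s_q}+(1-\kappa)\sum_{j>q}z_{s_j}.
$$

This is condition 2. The coordinates in condition 3 are $u_j$ for $j\le q$ and $s_j$ for $j\ge q$. They are independent, because $b_0$ and all the $u_j$ and $s_j$ form a coordinate system on $\mathcal V$. So the lemma applies.

Any $\mathbf v\ge\mathbf 0$ with $\sum_jv_j\le2$ defines a point $\mathbf z\in\mathcal F$ by $u_j=b_j=v_j$, $s_j=0$ and $r-1=1-b_0=\frac12\sum_jv_j$. As $\kappa\to0$, the limiting loss $\|\mathbf z-\mathbf x^0\|_0^2$ tends to

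$$
\Phi(\mathbf v)=(K+1)\Big(\sum_jv_j\Big)^2+\sum_jj(j+1)\Big(v_j-\frac1j\Big)^2.
$$

The point $\mathbf x^K$ corresponds to $v_j=1/(j(j+1))$, for which

$$
\Phi=\frac{K^2}{K+1}+\sum_{j=1}^K\frac j{j+1}=2K+o(K).
$$

For comparison, let $L=\lceil K/e\rceil$ and $v_j=(j+1-L)_+/(j(j+1))$. Then

$$
\sum_jv_j=\sum_{j=L}^K\frac1j-1+\frac L{K+1}\longrightarrow\frac1e,
$$

so this choice is feasible for large $K$. Its value is

$$
\Phi=\frac K{e^2}+o(K)+\sum_{j<L}\frac{j+1}j+L^2\Big(\frac1L-\frac1{K+1}\Big)=\frac{2K}e+o(K).
$$

The ratio of the two values tends to $e$. Choosing $K$ large, then $\kappa$ small, and then $\varepsilon$ small gives $f(\mathbf y_{\rm AP})>\rho f(\mathbf y^*)$. ∎

### B.3 Proof of Theorem 3.2

**A Euclidean calculation.** Let $\varphi_i=i^{-1/2}$ and $\bar\varphi_i=(\varphi_1+\dots+\varphi_i)/i$. The sequence $\bar\varphi_i$ is strictly decreasing, and $\bar\varphi_i=2i^{-1/2}+O(1/i)$.

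For $\boldsymbol\zeta\in\mathbb R^K$ let $S_j=\zeta_1+\dots+\zeta_j$. Start at $\boldsymbol\zeta=-\boldsymbol\varphi$ and project successively onto the hyperplanes $S_K=0,\ S_{K-1}=0,\ \dots,\ S_1=0$. By induction, the projection onto $S_j=0$ leaves $\zeta_i=\bar\varphi_{\max(i,j)}-\varphi_i$. Just before this projection $S_j$ is negative, since it equals $-K\bar\varphi_K$ if $j=K$ and $j(\bar\varphi_{j+1}-\bar\varphi_j)$ otherwise. The squared distances from the start to the final point and to the origin are, respectively,

$$
\sum_{i\le K}\bar\varphi_i^2=4\ln K+O(1)\qquad\text{and}\qquad\sum_{i\le K}\varphi_i^2=\ln K+O(1). \tag{10}
$$

**A special case of Lemma B.1.** Let $\mathbf x^k$ be the $\langle\cdot,\cdot\rangle_0$-projection of $\mathbf x^{k-1}$ onto $\{\mathbf x\in\mathcal V:x_{i_k}=0\}$. Suppose that:

- item $i_k$ is negative at $\mathbf x^{k-1}$;
- the vectors representing the coordinates $i_1,\dots,i_K$ under $\langle\cdot,\cdot\rangle_0$ are linearly independent and have non-negative inner products;
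- all other items are positive at every $\mathbf x^k$.

Then no step lowers any of $i_1,\dots,i_K$, so the lemma applies with $\boldsymbol\nu$ supported on $i_k$.

**Part 1.** For $1\le j\le K$, impose $v_j=v_{j-1}+b_j$ and $v_j=c_j+s_j$, omitting $v_0$. No item has two parents. Give $s_j$ order $K+1-j$ and $v_j$ order $K+1$. The items $b_j$ and $c_j$ have order $0$, with weights $1$ and $\Omega$ respectively.

Write $b_j=2+\zeta_j$ and $c_j=2j+\zeta_j'$, so that $s_j=S_j-\zeta_j'$. Let $\mathbf x^0$ be given by $\boldsymbol\zeta=-\boldsymbol\varphi$ and $\boldsymbol\zeta'=\mathbf 0$. The vectors representing $s_1,\dots,s_K$ are independent, and their inner products are $\min(i,j)+\mathbf 1_{i=j}/\Omega$.

As $\Omega\to\infty$, the successive projections converge to those of the Euclidean calculation, with $\boldsymbol\zeta'=O(1/\Omega)$. The three conditions therefore hold for large $\Omega$, and the contribution of the $c_j$ to the loss tends to zero. The point $\boldsymbol\zeta=\boldsymbol\zeta'=\mathbf 0$ is feasible. By Eq. (10), it suffices to take $K$ large, then $\Omega$ large, and then $\varepsilon$ small.

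**Part 2.** Take days $d_1,\dots,d_{2K}$ and blocks $B_1=d_1$ and $B_i=d_{i-1}+d_i$ for $2\le i\le2K$. The odd blocks form one family and the even blocks form the other. The blocks are free coordinates on $\mathcal V$. With $\zeta_j=B_{2j}-B_{2j-1}$, we have

$$
d_{2j}=S_j,\qquad d_{2j-1}=B_{2j}-S_j.
$$

Give $d_{2j}$ order $K+1-j$ and the odd days order $K+1$. The blocks have order $0$, forecasts $\hat B_{2j}=M-\varphi_j/2$ and $\hat B_{2j-1}=M+\varphi_j/2$, and weights $2M^2/\hat B_i^2$. Let $\mathbf x^0$ be the coherent vector with these block values.

Give a day of order $k$ the forecast $\varepsilon^{(1-k)/2}$. Its weight $\varepsilon^k$ then equals $\varepsilon/\hat y_n^2$, as required, and $\|\hat{\mathbf y}-\mathbf x^0\|^2=O(\varepsilon)$.

The vectors representing the even days are independent. Those for $d_{2i}$ and $d_{2j}$ have inner product $\sum_{l\le2\min(i,j)}1/w_{B_l}>0$.

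As $M\to\infty$, all block weights tend to $2$. With weights equal to $2$, each projection moves $B_{2j}$ and $B_{2j-1}$ by opposite amounts, and a change $\delta$ in $\zeta_j$ costs $\delta^2$. Hence the values of $\boldsymbol\zeta$ and the losses converge to those of the Euclidean calculation, while the blocks and odd days equal $M+O(1)$. The three conditions therefore hold for large $M$. The point with all $B_i=M$ is feasible and has $\boldsymbol\zeta=\mathbf 0$. By Eq. (10), it suffices to take $K$ large, then $M$ large, and then $\varepsilon$ small. ∎

## C Proofs for Section 4

*Proof of Proposition 4.2.* Let $\mathbf m^{(t)}\ge\mathbf 0$ be the total amount added by clipping before iterate $t\ge1$. Then $\mathbf y^{(t)}=\mathbf P(\hat{\mathbf y}+\mathbf m^{(t)})$, and so

$$
\langle\mathbf y^{(t)}-\hat{\mathbf y},\mathbf z\rangle=\langle\mathbf m^{(t)},\mathbf z\rangle\ge0\qquad(\mathbf z\in\mathcal F). \tag{11}
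$$

Letting $t\to\infty$ and using the convexity of $f$,

$$
f(\mathbf y^*)\ge f(\mathbf y_{\rm AP})+2\langle\mathbf y_{\rm AP}-\hat{\mathbf y},\mathbf y^*-\mathbf y_{\rm AP}\rangle\ge f(\mathbf y_{\rm AP})-2\Gamma.
$$

In particular, $\Gamma=0$ implies optimality. Conversely, suppose $\mathbf y_{\rm AP}$ is optimal. Since $\mathcal F$ is a cone, the derivative of $\sigma\mapsto f(\sigma\mathbf y_{\rm AP})$ vanishes at $\sigma=1$. That derivative is $2\Gamma$. ∎

*Proof of Theorem 4.1.* The modified algorithm alternates projections between $\mathcal V$ and the set of vectors with non-negative bottom level. These sets intersect in $\mathcal F$, so the iterates converge to some $\bar{\mathbf y}\in\mathcal F$. The preceding proof applies to $\bar{\mathbf y}$ without change.

Clipping the bottom level of a coherent vector makes it subcoherent. By Lemma A.1, each bottom-level item then satisfies $y_n^{(t+1)}\le(y_n^{(t)})_+$ for $t\ge1$. An item that is ever clipped is thus non-positive at all later iterates, so $\bar y_n=0$. It follows that $\langle\mathbf m^{(t)},\bar{\mathbf y}\rangle=0$ for all $t$. Eq. (11) gives $\langle\bar{\mathbf y}-\hat{\mathbf y},\bar{\mathbf y}\rangle=0$, and hence $\bar{\mathbf y}=\mathbf y^*$.

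With two levels, the value $a_p$ of each parent is a convex combination of $\hat y_p$ and $\sum_{c\in C_p}\hat y_c$, so $a_p\ge0$. By Lemma A.1, later steps never lower a top-level item. No parent is ever clipped, and the two algorithms coincide. ∎
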